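\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def \R {\mathbb{R}}
\def \HH {\mathbb{H}}
\def \E {\mathrm{E}}
\def \D {\mathcal{D}}
\def \Q {\mathcal{Q}}
\def \Gh {\widehat{G}}
\def \Xt {\widetilde{X}}
\def \Vt {\widetilde{V}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Spectrum of Stochastic Proximal Gradient Descent\\ for Nuclear Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic proximal gradient descent (SPGD) for nuclear norm regularization alternates a random low-rank step with singular value shrinkage. We ask how the singular values of its iterates are distributed. For multi-task least squares with Gaussian probes and a constant step size, we prove that their distribution converges in high dimensions to the unique solution of a scalar functional equation, which also gives the limiting rank and objective value. For square matrices, the fraction of zero singular values is always positive, but it is $\exp(-(c+o(1))/\lambda)$ for a small regularization parameter $\lambda$, with an explicit $c$. For tall matrices, it vanishes below a positive critical value of $\lambda$. For square matrices and small steps we solve the equation by a conformal map, and the normalized rank is the probability that a Brownian excursion leaves an explicit planar domain.
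\end{abstract}

\section{Introduction}
A standard way to learn a low-rank matrix is to solve
\begin{equation} \label{eqn:problem}
\min_{W \in \R^{m\times n}} \; F(W)=f(W)+\lambda \|W\|_*
\end{equation}
for a convex loss $f$. To avoid dense matrices, \citet{Avron} replace the gradient $G$ by the low-rank unbiased estimate $GYY^\top$, where $Y$ is a random probing matrix. \citet{Zhang} use low-rank estimates inside stochastic proximal gradient descent (SPGD) and prove convergence rates for the last iterate. The time and memory of their method depend on the rank of the iterates, which they leave open.

In this paper, we ask for more than a bound on the rank: \emph{what is the distribution of the singular values of the iterates?} Gradient steps keep creating singular values and shrinkage keeps draining them, as in a system of queues. The queues cannot be studied separately, because every update moves all singular values and rotates the singular vectors.

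We know of no earlier result that identifies this distribution. \citet{Poon} show by example that proximal stochastic gradient methods can fail to identify the support of a solution. \citet{Arora} study the rank and the small eigenvalues of a related matrix method experimentally. \citet{Garber} proves that projected stochastic gradient descent keeps a low rank, given an eigengap, a warm start and large minibatches. Exact high-dimensional limits are known for entrywise shrinkage, where the coordinates decouple~\citep{Wang}. Stationary spectra have been studied for free diffusions with smooth drift~\citep{Biane} and for affine random matrix recursions~\citep{Gautie,Kolodziejek}. SPGD combines jumps with a drift that is discontinuous at zero, and its rank is decided at that discontinuity.

We answer the question for multi-task least squares with Gaussian probes, when $m$ and $n$ grow proportionally. The optimal solution has rank $o(n)$, but the rank of the iterates is $(1-p+o(1))n$ for a constant $p<1$ that we characterize. For square matrices, $p$ is positive but exponentially small in $1/\lambda$. By comparison, shrinking a normalized square Gaussian matrix once by $\lambda$ removes a fraction of order $\lambda$ of its singular values. For tall matrices there is a phase transition, below which $p=0$. For square matrices and small steps, $1-p$ is an exit probability of a planar Brownian excursion.

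The rank-one resolvent calculation follows the method of \citet{MP}, and the concentration step adapts a standard interlacing argument~\citep[e.g.,][]{Guntuboyina}. The new ingredients are a coupling that carries interlacing through the nonlinear recursion, and a comparison principle for the limiting equation.

\section{The Algorithm}
Let $\D_\tau[\cdot]$ be the operator that replaces each singular value $\sigma_i$ of a matrix by $\max(\sigma_i-\tau,0)$. It is the proximal map of $\tau\|\cdot\|_*$~\citep{Cai}, and hence is nonexpansive in the Frobenius norm. Algorithm~\ref{alg:1} is the method of \citet{Zhang} with a constant step size and the stochastic gradient described next.

\begin{algorithm}[t]
\caption{SPGD for multi-task least squares}\label{alg:1}
{\bf Input}: Horizon $T$, step size $\eta$, regularization parameter $\lambda$
\begin{algorithmic}[1]
\STATE Set $W_1=0$
\FOR{$t = 1, \ldots, T-1$}
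\STATE Receive $(y_t,b_t)$ and form $\Gh_t=(W_ty_t-b_t)y_t^\top$
\STATE Set $W_{t+1}=\D_{\eta\lambda}[W_t-\eta\Gh_t]$
\ENDFOR
\RETURN $W_T$
\end{algorithmic}
\end{algorithm}

\subsection{The Low-rank Stochastic Gradients}
Fix $M\in\R^{m\times n}$ with $m\ge n$. Let $y_t\sim N(0,I_n)$ and $\xi_t\sim N(0,I_m)$ all be independent, and let $b_t=My_t+\xi_t$. Other noise levels reduce to this one by rescaling $M$, $W$ and $\lambda$. The loss is
\[
f(W)=\tfrac12\E\|Wy_t-b_t\|^2=\tfrac12\|W-M\|_F^2+\tfrac m2,
\]
so the solution of (\ref{eqn:problem}) is $W_*=\D_\lambda[M]$. The matrix
\[
\Gh_t=\nabla f(W_t)\,y_ty_t^\top-\xi_ty_t^\top
\]
is the gradient probed by one Gaussian vector, plus observation noise. It is unbiased and has rank one.

We fix $\lambda>0$ and take $\eta=\kappa/n$ with $\kappa\in(0,2)$, the range in which the unregularized recursion is stable for large $n$. As $n\to\infty$, we assume
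\begin{equation}\label{eqn:regime}
\frac mn\to\alpha\in[1,\infty),\qquad \|M-W_*\|_F^2=o(n),\qquad \frac{T}{n\log(2+\|M\|_F^2/n)}\to\infty .
\end{equation}
The second condition holds for every $M$ of rank $o(n)$, however large its singular values are.

\subsection{The Limiting Equation}
For a probability measure $\mu$ on $[0,\infty)$ and $s>0$, define
\[
h(s)=\int\frac{s\,d\mu(x)}{x^2+s^2},\qquad \ell(s)=\int\frac{x\,d\mu(x)}{x^2+s^2}.
\]
Given $\lambda>0$, $\alpha\ge1$ and $\beta\in[0,1]$, we consider the equation
\begin{equation}\label{eqn:main}
\log Q(s)=2\lambda\,\ell(s)\quad\text{for all } s>0,
\end{equation}
where
\[
Q(s)=1-\beta+\beta s\,h(s)+h(s)\Big(h(s)+\frac{\alpha-1}{s}\Big).
\]
The left side will measure the effect of a gradient step, and the right side that of shrinkage. We write $p=\mu(\{0\})=\lim_{s\to0}s\,h(s)$. The following comparison principle is proved in the appendix.

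\begin{thm}\label{thm:compare}
Every solution of (\ref{eqn:main}) has a density bounded by $1/\lambda$ on $(0,\infty)$. If $\mu_1$ and $\mu_2$ are solutions with the same $\alpha,\beta$ and with $\lambda_1\le\lambda_2$, then $h_1\le h_2$. In particular, (\ref{eqn:main}) has at most one solution.
\end{thm}

\section{Analysis}
Our first result identifies the spectrum, the rank and the objective value of the last iterate.

\begin{thm}\label{thm:limit}
Assume (\ref{eqn:regime}) and let $\beta=\kappa(2-\kappa)$. Then (\ref{eqn:main}) has a solution $\mu$, and in probability
\[
\frac1n\sum_{i=1}^n\delta_{\sigma_i(W_T)/\kappa}\to\mu \ \text{ weakly},\qquad \frac{\rk(W_T)}{n}\to1-p .
\]
Moreover, $\frac1n\E[F(W_T)-F(W_*)]\to\int(\frac12\kappa^2x^2+\kappa\lambda x)\,d\mu(x)$.
\end{thm}

The next lemma describes the dependence on the parameters. The case $\beta=0$ is the limit $\kappa\to0$, taken after $n\to\infty$.

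\begin{lemma}\label{lem:param}
Equation (\ref{eqn:main}) has exactly one solution for all $\lambda>0$, $\alpha\ge1$ and $\beta\in[0,1]$. Both $\mu$ (in the weak topology) and $p$ are continuous in these parameters, and $p$ is nondecreasing in $\lambda$. Furthermore $0<\lambda(1-p)\le\sqrt\alpha$, and $\lambda(1-p)\to\sqrt\alpha$ as $\lambda\to\infty$.
\end{lemma}

Thus the factored iterate occupies $\Theta(mn)$ memory, with a constant that stays positive as $\kappa\to0$. For small $\lambda$, square and tall matrices behave differently. Define
\[
c(\kappa)=\frac\pi2\cdot\frac{\arcsin(1-\kappa)}{1-\kappa},\qquad c(1)=\frac\pi2 .
\]

\begin{thm}\label{thm:rank}
Fix $\kappa\in(0,2)$ and let $\beta=\kappa(2-\kappa)$.
\begin{enumerate}
\item If $\alpha=1$, then $p>0$ for every $\lambda>0$, and
\[
p=\exp\Big(-\frac{c(\kappa)+o(1)}{\lambda}\Big)\quad\text{as }\lambda\to0 .
\]
\item If $\alpha>1$, there is $\lambda_c\in\big[\sqrt{(\alpha-1)/(2e)},\sqrt\alpha\,\big]$ such that $p=0$ if and only if $\lambda\le\lambda_c$. It satisfies
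\[
\lambda_c=\frac{c(\kappa)+o(1)}{\log(1/(\alpha-1))}\quad\text{as }\alpha\to1 .
\]
\end{enumerate}
\end{thm}

Finally, we solve the equation for square matrices and small steps. Let $\HH$ be the open upper half-plane, and for $z\in\HH$ put
\begin{equation}\label{eqn:gL}
g(z)=\int\frac{z\,d\mu(x)}{z^2-x^2},\qquad L(z)=\int\frac{x\,d\mu(x)}{z^2-x^2},\qquad\text{so that}\quad g(z)\pm L(z)=\int\frac{d\mu(x)}{z\mp x}.
\end{equation}
A \emph{Brownian excursion} in $\HH$ is a process whose real part is a Brownian motion and whose imaginary part is an independent three-dimensional Bessel process.

\begin{thm}\label{thm:conformal}
Let $\alpha=1$, $\beta=0$ and
\[
\Omega=\big\{w\in\HH:\ |\arg(1-w^2)|<2\lambda\im w\big\}.
\]
Then $-g$ is the conformal bijection from $\HH$ to $\Omega$ that sends $0$ to $\infty$ and is asymptotic to $-1/z$ at infinity. The density of $\mu$ at $x>0$ is $-\frac2\pi\im g(x)$. The limiting rank $1-p$ is the probability that a Brownian excursion started at $0$ is outside $\Omega$ at some positive time.
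\end{thm}

\subsection{Proof of Theorem~\ref{thm:limit}}
In this proof $n$ is large, and constants may depend on $\kappa,\lambda,\alpha$. Put $X_t=W_t/\kappa$, $X_*=W_*/\kappa$, $N=M-W_*$, $u_t=\xi_t/\sqrt n$, $v_t=y_t/\sqrt n$ and $\D=\D_{\lambda/n}$. The update becomes
\[
X_{t+1}=\D[\Xt_t],\qquad \Xt_t=X_t+a_tv_t^\top,\qquad a_t=u_t+Nv_t-\kappa(X_t-X_*)v_t .
\]
We write $\phi[X]=\sum_i\phi(\sigma_i(X))$. If $\phi$ is $1$-Lipschitz, Mirsky's inequality gives
\begin{equation}\label{eqn:mirsky}
|\phi[X]-\phi[X']|\le\|X-X'\|_*\le\sqrt n\,\|X-X'\|_F .
\end{equation}

\paragraph{Step 1: separating the signal.}
Let $r=\rk(X_*)$ and let $S$ be the rank-$r$ polar factor of $X_*$. Let $P$ and $\Pi$ project onto the orthogonal complements of its column and row spaces. Since $N=\lambda S+PN\Pi$, we have $\lambda^2r\le\|N\|_F^2=o(n)$. On matrices with $V=PV\Pi$, define the chain
\[
V_{t+1}=\D[\Vt_t],\qquad \Vt_t=V_t+(Pu_t-\kappa V_tv_t)(\Pi v_t)^\top .
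\]
For a fixed matrix $\Delta$,
\begin{equation}\label{eqn:contract}
\E\|\Delta(I-\kappa v_tv_t^\top)\|_F^2=\Big(1-\frac{2\kappa}n+\frac{\kappa^2(n+2)}{n^2}\Big)\|\Delta\|_F^2=\Big(1-\frac{\beta+o(1)}n\Big)\|\Delta\|_F^2 .
\end{equation}
The same calculation, with $n-r+2$ in place of $n+2$, shows that the chain is a strict contraction in the quadratic Wasserstein distance. It therefore has a stationary law, and we start it from that law, independently of the samples. Since
\begin{equation}\label{eqn:energy}
\E\|\Vt_t\|_F^2=\Big(1-\frac{\beta+o(1)}n\Big)\E\|V_t\|_F^2+\alpha+o(1),
\end{equation}
we have $\E\|V_t\|_F^2\le Cn$.

Let $Z_t=X_*+V_t$ and $\Delta_t=X_t-Z_t$. By the block structure, $Z_{t+1}=\D[X_*+\frac\lambda nS+\Vt_t]$. Nonexpansiveness gives $\|\Delta_{t+1}\|_F\le\|\Delta_t(I-\kappa v_tv_t^\top)+\mathcal E_t\|_F$, where
\[
\mathcal E_t=u_tv_t^\top-Pu_tv_t^\top\Pi-\kappa V_tv_tv_t^\top(I-\Pi)+Nv_tv_t^\top-\tfrac\lambda nS .
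\]
Given the past, $\mathcal E_t$ has mean $PN\Pi/n$. Also $\E\|\mathcal E_t\|_F^2\le C(r+\|N\|_F^2)/n\le C'\|N\|_F^2/n$. Put $e_t=\E\|\Delta_t\|_F^2$, and note that $\E\|\Delta_tv_tv_t^\top\|_F^2\le Ce_t/n$. Expanding the square and using (\ref{eqn:contract}) and the Cauchy--Schwarz inequality,
\[
e_{t+1}\le\Big(1-\frac{\beta+o(1)}n\Big)e_t+\frac Cn\big(\sqrt{e_t}\,\|N\|_F+\|N\|_F^2\big)\le\Big(1-\frac\beta{2n}\Big)e_t+\frac{C'}n\|N\|_F^2 .
\]
As $e_1\le C(n+\|M\|_F^2)$, assumption (\ref{eqn:regime}) gives
\begin{equation}\label{eqn:close}
\max_{T-n\le t\le T}e_t=o(n).
\end{equation}
For $\epsilon\in(0,1)$, let $\operatorname{avg}$ denote the average over $T-\lceil\epsilon n\rceil\le t<T$. The law of $Z_t$ does not depend on $t$. Telescoping and using (\ref{eqn:mirsky}) and (\ref{eqn:close}), we obtain
\begin{equation}\label{eqn:balance}
\operatorname{avg}\ \E\big(\phi[X_{t+1}]-\phi[X_t]\big)\to0\qquad\text{for every Lipschitz }\phi .
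\end{equation}

\paragraph{Step 2: concentration.}
Regard $V_t$ as an $(m-r)\times d$ matrix, where $d=n-r$. Call two such matrices \emph{neighbors} if their singular values satisfy $\sigma_{i+1}\le\sigma_i'$ and $\sigma'_{i+1}\le\sigma_i$ for all $i<d$. Matrices whose difference has rank at most one are neighbors, and $\D$ maps neighbors to neighbors.

Conversely, neighbors can be rotated so that their difference has rank at most one~\citep[cf.][]{Thompson}. Indeed, let $U$ have $d-1$ columns and singular values $\min(\sigma_i,\sigma_i')$, $i<d$. Any list that interlaces the eigenvalues of $UU^\top$ from above is the spectrum of $UU^\top+zz^\top$ for some real vector $z$~\citep[Section 4.3]{Horn}. Hence both lists of singular values are attained by appending one column to $U$.

Let $\phi:[0,\infty)\to[0,1]$ be nondecreasing and Lipschitz. Let $\Gamma_j(V)$ be the expectation of $\phi[\cdot]$ after $j$ steps of the chain started at $V$. By rotational invariance, $\Gamma_j$ depends only on the singular values. We claim that $|\Gamma_j(V)-\Gamma_j(V')|\le1$ for neighbors. This is clear for $j=0$. For the induction step, rotate so that $\rk(V-V')\le1$ and use the same sample for both. The gradient step multiplies $V-V'$ on the right by a matrix, so the next states are again neighbors, and the claim follows.

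Every successor of $V$ is a neighbor of $\D[V]$. Hence the Doob martingale of $\phi[\cdot]$ after $k$ steps has increments of conditional variance at most $1$, and the total variance from a fixed start is at most $k$. Take $k=\lceil n^{3/2}\rceil$ and start at $0$. By contraction, the resulting law is within Wasserstein distance $o(1)$ of the stationary law. Therefore $\phi[V_t]/n$ has variance $o(1)$.

The expected singular value distributions of $V_t$ have bounded second moments. Pass to a subsequence along which they converge to a probability measure $\mu$. By concentration, $r=o(n)$ and (\ref{eqn:close}), the singular value distribution of $X_t$ converges to $\mu$ in probability for every choice of $t=t_n\in[T-n,T]$. The limits below are thus uniform over this range of $t$.

\paragraph{Step 3: the gradient step.}
Fix $s>0$, let $\phi_s(x)=\log(1+x^2/s^2)$, and drop the index $t$. Put $R=(s^2I+X^\top X)^{-1}$ and $R'=(s^2I+XX^\top)^{-1}$. The matrix
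\[
\begin{pmatrix}sI&X\\-X^\top&sI\end{pmatrix}
\quad\text{has inverse}\quad
\begin{pmatrix}sR'&-R'X\\X^\top R'&sR\end{pmatrix}
\]
and determinant $s^{m+n}e^{\phi_s[X]}$. Replacing $X$ by $\Xt$ is a rank-two perturbation, so the matrix determinant lemma gives
\begin{equation}\label{eqn:det}
e^{\phi_s[\Xt]-\phi_s[X]}=(1+a^\top R'Xv)^2+(s\,a^\top R'a)(s\,v^\top Rv).
\end{equation}

Since $X-X_*=X\Pi+\Delta(I-\Pi)$, we have
\[
a=u-\kappa Xv+\kappa X(I-\Pi)v+\big(N-\kappa\Delta(I-\Pi)\big)v .
\]
The operator norms of $(R')^{1/2}X$ and $(R')^{1/2}$ are at most $1$ and $1/s$. After multiplication by $(R')^{1/2}$, the last two terms therefore tend to zero in probability, and we may replace $a$ by $u-\kappa Xv$ in (\ref{eqn:det}). Given $X$, the three forms are then Gaussian quadratic forms with bounded matrices, and have variance $O(1/n)$. Computing their means and writing $q=1-s\,h(s)$, we get in probability
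\[
a^\top R'Xv\to-\kappa q,\qquad s\,v^\top Rv\to h(s),\qquad s\,a^\top R'a\to h(s)+\frac{\alpha-1}s+\kappa^2sq .
\]
Because $(1-\kappa q)^2+\kappa^2q(1-q)=1-\beta q$, the right side of (\ref{eqn:det}) tends to $Q(s)$. By (\ref{eqn:mirsky}), its logarithm is at most $\|a\|\|v\|/s$ in absolute value, and $\E\|a\|^2\|v\|^2\le C$. Hence
\begin{equation}\label{eqn:gain}
\E\big(\phi_s[\Xt_t]-\phi_s[X_t]\big)\to\log Q(s).
\end{equation}
The right side of (\ref{eqn:det}) is also at most $(1+2\|a\|\|v\|/s)^2$. By Jensen's inequality, the expectation in (\ref{eqn:gain}) is at most $2\log(1+C/s)$ for all $s$.

\paragraph{Step 4: shrinkage.}
Since $\phi_s'(0)=0$ and $\phi_s''$ is bounded,
\[
\phi_s[\Xt_t]-\phi_s[X_{t+1}]=\frac\lambda n\,\phi_s'[X_{t+1}]+O(1/n),
\]
whose expectation tends to $2\lambda\ell(s)$. Together with (\ref{eqn:balance}) and (\ref{eqn:gain}), this proves (\ref{eqn:main}). By Theorem~\ref{thm:compare} all subsequences have the same limit, so the whole sequence converges.

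\paragraph{Step 5: the rank.}
Let $\nu_t=1-\rk(X_t)/n$. Weak convergence gives $(\nu_T-p)_+\to0$ in probability. It remains to exclude a positive fraction of tiny nonzero singular values. Define
\[
\psi(x)=\frac1\pi\int_0^1\phi_s(x)\,ds,\qquad\text{so that}\quad \psi'(x)=\frac2\pi\arctan\frac1x,\quad\psi'(0)=1 .
\]
By (\ref{eqn:gain}), the bound following it, Fatou's lemma and (\ref{eqn:main}),
\[
\limsup\ \E\big(\psi[\Xt_t]-\psi[X_t]\big)\le\frac{2\lambda}\pi\int_0^1\ell(s)\,ds=\lambda\Big(\int\psi'\,d\mu-p\Big).
\]
Every nonzero singular value of $X_{t+1}$ was reduced by exactly $\lambda/n$. As $\psi$ is increasing and $\psi'$ is Lipschitz,
\[
\psi[\Xt_t]-\psi[X_{t+1}]\ge\lambda\Big(\frac1n\psi'[X_{t+1}]-\nu_{t+1}\Big)-O(1/n).
\]
Now (\ref{eqn:balance}) gives $\liminf\operatorname{avg}\E\nu_{t+1}\ge p$. The rank grows by at most one per step, so $\liminf\E\nu_T\ge p-\epsilon$. Since $\epsilon$ is arbitrary, $\nu_T\to p$ in probability.

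\paragraph{Step 6: the objective.}
By (\ref{eqn:close}),
\[
\E[F(W_T)-F(W_*)]=\tfrac12\kappa^2\E\|V_T\|_F^2+\kappa\lambda\E\|V_T\|_*+o(n).
\]
Bounded second moments give $\E\|V_T\|_*/n\to\int x\,d\mu$ and $\int x^2d\mu<\infty$. We have $\|\Vt_t\|_F^2=\|V_{t+1}\|_F^2+\frac{2\lambda}n\|V_{t+1}\|_*+O(1/n)$, so (\ref{eqn:energy}) and stationarity give
\[
\frac1n\big(\beta\E\|V_T\|_F^2+2\lambda\E\|V_T\|_*\big)\to\alpha .
\]
Multiplying (\ref{eqn:main}) by $s^2$ and letting $s\to\infty$ gives $\int(\beta x^2+2\lambda x)\,d\mu=\alpha$. Hence $\E\|V_T\|_F^2/n\to\int x^2d\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:param}}
Since $h(s)\le1/s$, every solution satisfies
\begin{equation}\label{eqn:Qbound}
0\le2\lambda\ell(s)=\log Q(s)\le\log(1+\alpha/s^2).
\end{equation}
Multiplying by $s^2$ and letting $s\to\infty$ gives $\int x\,d\mu\le\alpha/(2\lambda)$. Solutions are therefore tight when the parameters range over a compact set, and (\ref{eqn:main}) passes to weak limits. Theorem~\ref{thm:limit} gives existence for $\beta>0$, and a limit gives it for $\beta=0$. Uniqueness then implies the continuity of $\mu$. The continuity of $p$ follows from $p\le\mu([0,\epsilon])\le p+\epsilon/\lambda$, and its monotonicity from Theorem~\ref{thm:compare}.

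Integrating (\ref{eqn:main}) over $s$, we get
\[
\lambda(1-p)=\frac1\pi\int_0^\infty\log Q(s)\,ds\le\frac1\pi\int_0^\infty\log(1+\alpha/s^2)\,ds=\sqrt\alpha .
\]
The left side is positive because $\delta_0$ is not a solution. As $\lambda\to\infty$ we have $\mu\to\delta_0$, so $Q(s)\to1+\alpha/s^2$, and dominated convergence applies by (\ref{eqn:Qbound}). \qed

\subsection{Proof of Theorem~\ref{thm:rank}}
\paragraph{A criterion for $p=0$.}
Let $\alpha>1$. We have $-s\,\ell'(s)\le h(s)$ and $Q(s)\ge(\alpha-1)h(s)/s$. Hence $(1/Q)'=-2\lambda\ell'/Q\le2\lambda/(\alpha-1)$. If $p>0$, then $1/Q(s)\to0$ as $s\to0$, and so $1/Q(s)\le2\lambda s/(\alpha-1)$ for all $s$. Therefore
\begin{equation}\label{eqn:criterion}
2\lambda s\,Q(s)<\alpha-1\ \text{ for some } s>0\quad\Longrightarrow\quad p=0 .
\end{equation}
Since $\ell(s)\le1/(2s)$, we have $Q(\lambda)\le e$. Thus $p=0$ when $2e\lambda^2<\alpha-1$. With Lemma~\ref{lem:param}, this proves the existence of $\lambda_c$ and its two bounds.

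\paragraph{An approximate differential equation.}
Now let $\lambda\to0$ with $\beta>0$ fixed. All estimates are uniform in $\alpha\ge1$. Put
\[
h_0(s)=h(s)-\frac ps,\qquad J(s)=\frac{4\lambda}\pi\int_{(0,\infty)}\frac{\arctan(x/s)}x\,d\mu(x),\qquad \tau=\lambda\log\frac1s .
\]
The density bound gives $h_0\le\pi/(2\lambda)$. For $\theta\in[0,\pi/2]$,
\[
|\sin^2\theta-2\theta/\pi|\le\sin\theta\cos\theta .
\]
Indeed, for $\theta\le\pi/4$ both terms on the left lie in $[0,\sin\theta\cos\theta]$, and the other case is symmetric. Taking $\tan\theta=x/s$ and integrating against $2\lambda\,d\mu(x)/x$ over $(0,\infty)$ gives the first relation below. Differentiating $J$ gives the second:
\begin{equation}\label{eqn:flow}
|\log Q-J|\le2\lambda h_0\le\pi,\qquad \frac{dJ}{d\tau}=\frac4\pi h_0 .
\end{equation}
Since $h_0^2\le Q\le e^{J+\pi}$, the function $e^{-J/2}$ is Lipschitz in $\tau$ with an absolute constant. As $J(1)\le4\lambda/\pi$, it follows that $J(\lambda^2)\to0$.

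Let $\gamma=\max(p,\alpha-1)$, and consider $s>0$ with $\gamma/\lambda^2\le s\le\lambda^2$. There $s$, $p/s$ and $(\alpha-1)/s$ are all at most $\lambda^2$, so
\[
h_0^2=Q-1+\beta+O(\lambda).
\]
Because $Q\ge1$, this gives $h_0^2\ge\beta Q/2\ge\beta e^{J-\pi}/2$. Together with (\ref{eqn:flow}), it also gives $h_0^2=e^J-1+\beta+O(\lambda)$ whenever $J$ is bounded. We integrate $d\tau/dJ=\pi/(4h_0)$ from $s=\lambda^2$, using the first estimate for large $J$ and the second for bounded $J$. Uniformly in this range of $s$,
\begin{equation}\label{eqn:time}
\lambda\log\frac1s=\frac\pi4\int_0^{J(s)}\frac{dj}{\sqrt{e^j-1+\beta}}+o(1).
\end{equation}
Since $1-\beta=(1-\kappa)^2$, the substitution $x=e^{-j/2}$ shows that
\[
\frac\pi4\int_0^\infty\frac{dj}{\sqrt{e^j-1+\beta}}=\frac\pi2\int_0^1\frac{dx}{\sqrt{1-(1-\kappa)^2x^2}}=c(\kappa).
\]

\paragraph{Consequences.}
Write $c=c(\kappa)$ and fix $\epsilon\in(0,c/2)$. We claim that for all small $\lambda$ and all $\alpha\ge1$:
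\begin{enumerate}
\item[(a)] $\gamma\ge e^{-(c+\epsilon)/\lambda}$;
\item[(b)] if $\gamma\ge e^{-(c-\epsilon)/\lambda}$, then $\alpha>1$ and $p=0$.
\end{enumerate}
If (a) failed, $s=\lambda^{-2}e^{-(c+\epsilon)/\lambda}$ would lie in the range of (\ref{eqn:time}) and violate it.

For (b), let $s_0=\min(\gamma/\lambda^2,\lambda^2)$. Either by (\ref{eqn:time}) or because $J(\lambda^2)\to0$, the value $J(s_0)$ is bounded by a constant depending on $\epsilon$ and $\beta$. Passing to $s_1=\lambda^3s_0\le\lambda\gamma$ changes $\tau$ by $o(1)$. By the Lipschitz property, $J(s_1)$ is bounded too, and so $Q(s_1)\le C$. Now $p\le s_1h(s_1)\le\sqrt C\lambda\gamma<\gamma$, which forces $\gamma=\alpha-1>0$. Finally $2\lambda s_1Q(s_1)\le2C\lambda^2(\alpha-1)$, and (\ref{eqn:criterion}) gives $p=0$.

For $\alpha=1$, claims (a) and (b) give $e^{-(c+\epsilon)/\lambda}\le p<e^{-(c-\epsilon)/\lambda}$ for small $\lambda$. Monotonicity then gives $p>0$ for all $\lambda$. For $\alpha$ slightly above $1$, take $\lambda=(c\pm2\epsilon)/\log(1/(\alpha-1))$. With the plus sign (a) gives $p>0$, and with the minus sign (b) gives $p=0$. So $\lambda_c$ lies between these two values. \qed

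\subsection{Proof of Theorem~\ref{thm:conformal}}
We construct the conformal map and check that it solves (\ref{eqn:main}). Write $w=a+ib$ with $b>0$. The function $-\arg(1-w^2)$ is odd in $a$ and tends to $\pi$ as $a\to\infty$. Its derivative in $a$ is $b/|1-w|^2+b/|1+w|^2>0$. Hence $\Omega$ consists of the half-plane $b\ge\pi/(2\lambda)$ and of the points below it with
\[
|a|<\sqrt{1+\frac{b^2}{\sin^2(2\lambda b)}}-b\cot(2\lambda b).
\]
This bound tends to a number in $(0,1)$ as $b\to0$, and to infinity as $b\to\pi/(2\lambda)$. So $\Omega$ is a Jordan domain in the sphere, symmetric about the imaginary axis, whose boundary near $0$ is a real segment.

By the theorems of Riemann and Carath\'eodory and by reflection, there is a unique conformal bijection $\chi:\HH\to\Omega$ with $\chi(0)=\infty$ and $\chi(z)\sim-1/z$ at infinity. It extends continuously to the boundary and respects the symmetry. By the Nevanlinna representation, $\chi=-g$ for some probability measure $\mu$ on $[0,\infty)$. On $(0,\infty)$ this measure has density $\frac2\pi\im\chi\le1/\lambda$.

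The positive axis is mapped to the left half of $\partial\Omega$, where $\arg(1-\chi^2)=2\lambda\im\chi$. On that axis $\im L=\im g=-\im\chi$, by (\ref{eqn:gL}). So the harmonic function $\im(\log(1-g^2)+2\lambda L)$ vanishes on the positive axis, and by symmetry on the negative axis. It is bounded, because $\im L$ is the Poisson integral of a bounded function. Hence it vanishes identically, and letting $z\to\infty$ gives $\log(1-g^2)=-2\lambda L$. At $z=is$ this is (\ref{eqn:main}), so $\mu$ is the solution by Theorem~\ref{thm:compare}.

The last statement is an instance of the avoidance formula of \citet{Virag}, whose argument we repeat for this domain. The function $\im\chi(z)-p\im(-1/z)$ is the Poisson integral of a bounded function. Therefore
\[
U(w)=\im w-p\im\big(-1/\chi^{-1}(w)\big)
\]
is bounded and harmonic in $\Omega$, and equals $\im w$ on the boundary. Thus $U(w)$ is the expected height at which Brownian motion from $w$ exits $\Omega$. The excursion is the Doob transform of Brownian motion by $\im w$, so it exits $\Omega$ with probability $U(w)/\im w$. Near $0$, the function $-1/\chi^{-1}(w)=w+O(w^2)$ is holomorphic and real on the real axis. Hence $U(w)/\im w\to1-p$ as $w\to0$. The strong Markov property at a small semicircle around $0$ completes the proof. \qed

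\section{Conclusion}
We have determined the high-dimensional spectrum, rank and objective value of SPGD for multi-task least squares. A positive fraction of the singular values survives shrinkage even when the solution has rank one. For weak regularization, the fraction set to zero is exponentially small for square matrices and vanishes for tall ones.

The proof uses isotropic Gaussian data and a constant step size. We do not know whether the same law holds for the sign probes of \citet{Avron}, or whether Theorem~\ref{thm:conformal} also describes decreasing step sizes. It also remains to find $\lambda_c$ in closed form, and to treat losses whose gradient at the optimum has squared Frobenius norm of order $n$.

\appendix

\section{Proof of Theorem~\ref{thm:compare}}
We turn the difference of two solutions into a linear boundary value problem, and treat it with a Wiener--Hopf factorization and the maximum principle. Uniqueness follows from the comparison because $h$ determines $\mu$.

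\subsection{The density bound}
Define
\[
\Q(z,w)=1-\beta+\beta zw-w\Big(w+\frac{\alpha-1}z\Big).
\]
For $z\in\HH$ and $w\in-\HH$, we have $\Q/w=(1-\beta)/w+\beta z-w-(\alpha-1)/z\in\HH$. So $\Q\notin(-\infty,0]$, and the principal logarithm of $\Q$ is holomorphic there. The function $g$ maps $\HH$ into $-\HH$, with $g(is)=-ih(s)$ and $L(is)=-\ell(s)$. By analytic continuation, (\ref{eqn:main}) becomes
\begin{equation}\label{eqn:complex}
\log\Q(z,g(z))=-2\lambda L(z),\qquad z\in\HH .
\end{equation}
In particular $|2\im L|\le\pi/\lambda$. Since $2L(z)=\int\frac{d\mu(x)}{z-x}-\int\frac{d\mu(x)}{z+x}$, Stieltjes inversion shows that $\mu$ has a density at most $1/\lambda$ on $(0,\infty)$.

\subsection{Linearization and factorization}
Let $\delta=g_1-g_2$ and
\[
A(z)=\frac12\int_0^1(\partial_w\log\Q)\big(z,\,g_2(z)+t\delta(z)\big)\,dt .
\]
The quadratic $\Q(z,\cdot)$ has its roots $w_1,w_2$ in the closed upper half-plane. For $w\in-\HH$, the number $\partial_w\log\Q=\frac1{w-w_1}+\frac1{w-w_2}$ therefore lies in $\HH$ and has modulus at most $2/|\im w|$. Thus $A$ maps $\HH$ into $\HH$, and
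\begin{equation}\label{eqn:Abound}
|A(is)|\le\int_0^1\frac{dt}{t\,h_1(s)+(1-t)h_2(s)} .
\end{equation}
Subtracting the two instances of (\ref{eqn:complex}) and using (\ref{eqn:gL}), we obtain
\begin{equation}\label{eqn:linear}
(\lambda_1+A)\,\delta=\lambda_1K+(\lambda_2-\lambda_1)L_2,\qquad K(z)=\int\frac{d(\mu_1-\mu_2)(x)}{z+x}.
\end{equation}

A holomorphic self-map of $\HH$ has an exponential representation~\citep{Aronszajn}. For $\lambda_1+A$, it states that there are $C_0>0$ and a measurable $\omega:\R\to[0,1]$ with
\[
\lambda_1+A(z)=C_0\exp\int_\R\Big(\frac1{x-z}-\frac x{1+x^2}\Big)\omega(x)\,dx .
\]
Define $B(z)$ by the same formula, with $\omega(x)$ replaced by $1-\omega(-x)$ for $x<0$. Then $B$ maps $\HH$ into $\HH$, and $\arg B(is)=\pi/2$. The ratio $\Lambda=B/(\lambda_1+A)$ extends holomorphically across $(0,\infty)$ and is positive there. By the Schwarz--Pick lemma, for $0<\theta\le\pi/2$,
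\begin{equation}\label{eqn:pick}
|B(se^{i\theta})|\le|B(is)|\cot(\theta/2),\qquad |B(is)|\le|B(i)|\max(s,1/s).
\end{equation}

If $p_1\ne p_2$, then $|B(is)|$ is in fact bounded as $s\to0$. To see this, note that $|h_1-h_2|\sim|p_1-p_2|/s$ and $s\,h_j(1)\le h_j(s)\le1/s$ for $s\le1$. So (\ref{eqn:Abound}) gives $A(is)=O(s\log(1/s))$, and
\[
\int_\R\frac{s\,\omega(x)}{x^2+s^2}\,dx=\arg(\lambda_1+A(is))\to0 .
\]
It follows that
\[
s\frac d{ds}\log|B(is)|=1-2\int_0^\infty\frac{2xs^2\,\omega(x)}{(x^2+s^2)^2}\,dx\ge1-2\int_0^\infty\frac{s\,\omega(x)}{x^2+s^2}\,dx
\]
is positive for small $s$, which proves the boundedness.

\subsection{The maximum principle}
Consider $\Theta=B\delta$ in the open first quadrant. On the imaginary axis,
\[
\Theta(is)=|B(is)|\,\big(h_1(s)-h_2(s)\big)
\]
is real. By (\ref{eqn:linear}), $\Theta=\lambda_1\Lambda K+(\lambda_2-\lambda_1)\Lambda L_2$. Let $z$ tend to a point $x>0$ from within the quadrant. Then $\im(\Lambda K)\to0$. We also have $\im L_2\le0$, $\re\Lambda>0$ and $\im\Lambda=O(\im z)$, while $|L_2|=O(\log(1/\im z))$ by the density bound. Hence $\limsup\im\Theta\le0$ at every finite boundary point other than $0$.

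The density bound also gives $|\delta(se^{i\theta})|\le|p_1-p_2|/s+C\log(4/\theta)$. Combining this with (\ref{eqn:pick}), and with the boundedness of $|B(is)|$ when $p_1\ne p_2$, we get
\begin{equation}\label{eqn:growth}
\int_0^{\pi/2}|\Theta(se^{i\theta})|\sin2\theta\,d\theta\le C|B(is)|\Big(\frac{|p_1-p_2|}s+1\Big)\le C'\max(s,1/s).
\end{equation}

We now use the averaging proof of the Phragm\'en--Lindel\"of principle~\citep{Ahlfors}. For $\epsilon>0$, the function $U=(\im\Theta-\epsilon)_+$ is subharmonic and vanishes near every finite boundary point other than $0$. Testing against $\sin2\theta$ shows that the continuous function
\[
I(t)=\int_0^{\pi/2}U(e^{t+i\theta})\sin2\theta\,d\theta
\]
satisfies $I''\ge4I$ in the sense of distributions. For $\epsilon'>0$, the function $I(t)-\epsilon'\cosh2t$ is therefore convex wherever it is positive. By (\ref{eqn:growth}) it tends to $-\infty$ as $|t|\to\infty$, so it is never positive. Letting $\epsilon'\to0$ and then $\epsilon\to0$ gives $\im\Theta\le0$ in the quadrant.

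Since $\im\Theta=0$ on the imaginary axis, the Cauchy--Riemann equations show that $\Theta(is)$ is nondecreasing in $s$. As $s\to\infty$, we have $|B(is)|=O(s)$ and $h_1-h_2=o(1/s)$, because both measures have mass one. So $\Theta(is)\to0$, and hence $\Theta(is)\le0$ for all $s$. This is $h_1\le h_2$. \qed

\end{document}
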